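# When Consistency Amplifies a Niche: Square-Root Leverage in Slotwise Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Slotwise pooling can produce answers that break a rule every author obeys. We show that enforcing the rule can make the pool highly sensitive to its authors' shares. Let answers be rankings of $n$ items, and fit the maximum-entropy model that matches how often each item fills each slot. For $w\le1/2$ and $n\ge C\ln^3(1/w)$, we construct a corpus in which a niche of share $w$ moves the exact fit by at least $c\min\{1,\sqrt{nw}/\ln^7(1/w)\}$ in total variation. Hence the square root in Straszak and Vishnoi's stability theorem cannot be replaced by any higher power, even on the Birkhoff polytope. This answers their question negatively. A linear bound does hold for rankings without the curvature assumption of Redondo (2026), but its best constant lies between $2^{\Omega(n^2)}$ and $2^{O(n^2\log n)}$. For yes/no checklists with a quota, the constant is at most $n^2$.

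## 1 Introduction: One Rule, Two Prices

How far can a small author move a compressed model? Redondo (2026) treats pretraining as a Kullback-Leibler (KL) projection of pooled authors, and proves that the projection moves linearly with their shares (Prop. A.1(b) there). The constant is proportional to $\lambda^{-1/2}$, where $\lambda$ is an assumed floor on curvature. The same paper observes that its slot-by-slot model can violate a hidden rule such as "at most two Ys."

The two observations are linked. With free slots, no curvature floor is needed: a share $w$ moves the model by at most $nw$. Building the quota into the model keeps the constant polynomial. Building in the rule "no item appears twice" does not. Any curvature-free bound must then pay one of two prices: $\sqrt w$ in place of $w$, or a superpolynomial constant.

A 13-slot example shows the mechanism. Shifting 45 units of probability among certain rankings changes the slot tallies exactly as shifting 1 unit between two others does (Table 2). The model sees only tallies. If the rankings needed for small edits are rare enough, it responds to a small edit by making a large one.

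**Prior work and contributions.** The closest result is due to Straszak and Vishnoi (2019, Theorem 2.3). Take integer features in dimension $m$ whose convex hull has polynomially bounded integer facet coefficients. They prove that changing the mean by $\varepsilon$ changes the maximum-entropy distribution by at most $\mathrm{poly}(m,\log(1/\varepsilon))\sqrt\varepsilon$. Their Section 2.2 asks whether $\sqrt\varepsilon$ can be improved to $\varepsilon$. The lower bounds in that paper and in Franks and Reichenbach (2021) concern parameter size, and use polytopes with complicated facets. Our only facets are nonnegativity constraints.

Our doubling pentagons come from the group of Baumslag and Solitar (1962), whose loops can have exponential area (Gersten 1992). Newman (2019) stacks doubling maps and then identifies vertices to obtain small complexes with large torsion. Our identification uses coordinate sums in the manner of Ruzsa and Szemerédi (1978). The upper bounds use standard tools, including the boundedness of scaled projections (Stewart 1989; Todd 1990).

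We obtain three results: (1) the exponent $1/2$ is optimal (Theorem 2); (2) the best linear constant is determined up to a factor $\log n$ in its exponent (Theorem 3); and (3) for constructed stances, a niche of share $w$ can cross Redondo's decoy cliff from a distance $\sqrt w$ (Corollary 4).

## 2 Stage 1 Under a Rule: Tallies and Leverage

Fix one prompt. An answer fills $n$ slots, and a *rule* is a set $\mathcal Y$ of permitted answers. The *tallies* of a corpus $p\in\Delta(\mathcal Y)$ are
$$M(p):=\mathbb E_p[\phi],\qquad \phi_{ij}(y):=\mathbb I[y(i)=j].$$
The *fit* $\Pi(p)$ is the distribution on $\mathcal Y$ of maximum entropy with these tallies. For full-support $p$, it is the minimizer of $\mathrm{KL}(p\|q)$ over the models
$$q_A(y)\propto\prod_{i=1}^n A_{i,y(i)},\qquad y\in\mathcal Y. \tag{1}$$
Thus $\Pi(p)$ is the projection $q^\star$ in Redondo's Theorem 1. With no rule, (1) is that paper's factored checklist model.

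A *niche* is an additional author $r\in\Delta(\mathcal Y)$ with share $w$. Define its largest effect and its leverage by
$$\omega(w):=\sup_{p,r}\mathrm{TV}\big(\Pi(p),\Pi((1-w)p+wr)\big),\qquad \mathrm{Lev}:=\sup_{0<w<1}\frac{\omega(w)}w,$$
where $p$ ranges over full-support corpora. For *rankings*, $\mathcal Y$ is the set $S_n$ of permutations, and we write $\omega_n$ and $\mathrm{Lev}_n$. The possible tallies are then the doubly stochastic matrices, which form the Birkhoff polytope (Birkhoff 1946). Throughout, $c$ and $C$ denote positive absolute constants that may change between lines.

| Model | Rule | Leverage |
|---|---|---|
| Lookup table | Any | $\le1$ |
| Slotwise | None | $\le n$ |
| Slotwise, yes/no | At most $k$ Ys | $\le n^2$ |
| **Slotwise** | **No item twice** | $\mathbf{\ge2^{cn^2}}$ **(large $n$)** |

Table 1: Worst-case leverage on $n$ slots (Theorems 1 and 3).

**Theorem 1 (Curvature-Free Ceilings).** ***(a) Safe rules:*** *Free slots have $\mathrm{Lev}\le n$. Yes/no slots with at most $k\ge1$ Ys have $\mathrm{Lev}\le n^2$.* ***(b) Rankings:*** *For $n\ge2$ and $0<w<1$,*
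$$\omega_n(w)\le\min\Big\{2\sqrt{nw\ln(e\,n!/w)},\ \ n^{2+n^2/2}\,w\Big\} \tag{2}$$
*(Appendix A).*

The first term of (2) is an explicit case of the Straszak–Vishnoi bound. The next two sections give lower bounds against each term.

## 3 The First Price: A Square Root

### 3.1 Pentagons That Double

View a ranking as a set of disjoint cycles on the slots. *Turning* one unit along a cycle means moving one unit of probability from the reversed cycle to the cycle. This raises the tallies of its forward steps and lowers those of its backward steps.

Arrange slots in rings $(t,x)$, with $t\in\{0,1,2,3\}$ and $x\in\mathbb Z_3$, and add an apex $o$. Use the three triangles $o\to(0,x)\to(0,x+1)\to o$. Between consecutive rings, use the three pentagons
$$(t,x)\to(t,x{+}1)\to(t{-}1,2x{+}2)\to(t{-}1,2x{+}1)\to(t{-}1,2x)\to(t,x). \tag{3}$$
Together these three pentagons circle ring $t$ once forward and ring $t-1$ twice backward. Their steps between rings cancel.

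| Cycles (three each) | Turn | Ring 0 | Ring 1 | Ring 2 | Ring 3 | Mass moved |
|---|---|---|---|---|---|---|
| Triangles | 8 | +8 | | | | 24 |
| Pentagons, $t=1$ | 4 | −8 | +4 | | | 12 |
| Pentagons, $t=2$ | 2 | | −4 | +2 | | 6 |
| Pentagons, $t=3$ | 1 | | | −2 | +1 | 3 |
| **Total** | | **0** | **0** | **0** | **+1** | **45** |

Table 2: Changes in forward tallies. The 45-unit edit has the same tallies as turning the top ring by 1 unit.

### 3.2 Making the Fit Take the Large Edit

To first order, a fit $q$ absorbs a change of tallies through the edit $u$ that minimizes $\sum_yu(y)^2/q(y)$. It therefore avoids rare rankings. We lengthen the rings, space the doublings apart, and penalize every displaced slot. Short cycles stay common, while every cycle that winds around a high ring becomes exponentially rare. With $D$ doublings, a tally change near $4^{-D}$ then moves the fit by nearly $2^{-D}$.

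**Theorem 2 (Square-Root Leverage).** ***(a) Witness:*** *For $0<w\le1/2$ and $n\ge C\ln^3(1/w)$,*
$$\omega_n(w)\ge c\min\Big\{1,\ \frac{\sqrt{nw}}{\ln^7(1/w)}\Big\}. \tag{4}$$
***(b) Optimal exponent:*** *There is no $\alpha>1/2$ and polynomial $R$ such that*
$$\|M(p)-M(p')\|_2\le\varepsilon\ \Longrightarrow\ \mathrm{TV}(\Pi(p),\Pi(p'))\le R\big(n,\ln(1/\varepsilon)\big)\,\varepsilon^\alpha$$
*for all $n$, all $\varepsilon\in(0,1/2)$, and all full-support $p,p'$ on $S_n$. Here $\|\cdot\|_2$ is the entrywise Euclidean norm (Appendix B).*

For small $w$, a niche thus achieves a shift of $\sqrt w$ on only $O(\ln^{14}(1/w))$ slots. The features are 0/1 and the facets are $M_{ij}\ge0$, so the example satisfies the hypotheses of Straszak and Vishnoi with the smallest possible facet coefficients.

## 4 The Second Price: An Exponential Constant

### 4.1 Reusing Slots

A tower that spends fresh slots on each doubling has at most $n$ doublings. The model has about $n^2$ tallies, however, and a doubling needs only a bounded number of them. We fold a tower of depth $\Omega(n^2)$ onto $n$ slots, keeping its edges distinct. Folding creates unwanted cycles, which a quadratic penalty makes rare.

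**Theorem 3 (Best Linear Constant).** *For all sufficiently large $n$,*
$$2^{cn^2}\le\mathrm{Lev}_n\le n^{2+n^2/2}.$$
*The lower bound is achieved as $w\to0^+$ by a fixed full-support corpus and a niche that writes a single ranking (Appendix C).*

The curvature floor in Redondo's Prop. A.1(b) can therefore be removed for this model. The constant that replaces it grows faster than every fixed power of $n!$, the number of possible answers.

### 4.2 Crossing the Decoy Cliff

Group answers into stances $a,b_1,b_2$ with pretrained shares $m$. Suppose raters prefer $a$ to $b_k$ at rate $\alpha_k\in(1/2,1)$, and $b_1$ to the decoy $b_2$ at rate $\gamma>\alpha_2$. Set
$$\tau:=\frac{\alpha_1-1/2}{(\alpha_1-1/2)+(\gamma-\alpha_2)}.$$
Let a full-support $m$ supply both the Bradley-Terry comparison menu and the KL anchor. As the KL weight tends to zero, the aligned policy concentrates on $a$ if $m(b_2)<\tau$, and on $b_1$ if $m(b_2)>\tau$ (Redondo 2026, Theorem 2(b) and its proof).

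**Corollary 4 (Quadratically Cheaper Crossing).** *Fix such rates. For every sufficiently small $w$ there are $n=O_\tau(\ln^{14}(1/w))$, a full-support corpus on $S_n$, a niche of share $w$, and a partition of $S_n$ into the three stances with the following property. Adding the niche raises the fitted decoy share from at most $\tau-\sqrt w$ to at least $\tau+\sqrt w$. The limiting winner changes from $a$ to $b_1$ (Appendix B).*

In an uncompressed pool, this niche would move the decoy share by at most $w$. No topic concentration is involved, since $w$ is the niche's share at the prompt itself.

## 5 Scope, Open Gaps, and Implications

These are worst-case results for exact fits of (1). They make no claim about typical corpora or neural networks, and the stances in Corollary 4 are chosen to suit the example.

The amplification concerns small shifts. By (2), a constant shift still needs $w=\Omega(1/(n^2\ln n))$. Theorem 2 covers $w\ge\exp(-cn^{1/3})$, whereas Theorem 3 uses extremely uneven probabilities and a vanishing niche. We do not determine $\omega_n$ between these regimes. We also leave the factor $\log n$ in the exponent of Theorem 3 open.

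For pooling, the results show that a consistency rule also changes how much influence each author has. Simple facets guarantee square-root stability, and in general they guarantee no better exponent.

## A Proofs for Section 2

We use the standard fact that the mean map of a minimal exponential family on a finite set is a diffeomorphism onto the interior of its polytope. So the fit of a full-support corpus has the form (1) with $A>0$, and depends smoothly on the tallies. Write $H$ for entropy.

**Lemma A.1 (Fits of Rankings).** *On $S_n$:*

***(a)*** *Let $A\ge0$ have positive permanent. If $M(p)=M(q_A)$, then $H(q_A)-H(p)=\mathrm{KL}(p\|q_A)$. Hence $\Pi(p)=q_A$.*

***(b)*** *If $M'$ is doubly stochastic and $M'\ge(1-w)M(p)$ entrywise, then some $r$ satisfies $M((1-w)p+wr)=M'$.*

***(c)*** *The fit is continuous in the tallies, including at the boundary.*

***(d)*** *At a full-support fit $q$, the derivative $u$ in a tally direction $\dot M$ satisfies $u(y)=q(y)\langle\Lambda,\phi(y)\rangle$ for some matrix $\Lambda$. It minimizes $\sum_yv(y)^2/q(y)$ subject to $\sum_yv(y)\phi(y)=\dot M$.*

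**Proof.** (a) The tallies vanish wherever $A$ does, so $p$ is supported within the support of $q_A$. There $\ln q_A$ is affine in $\phi$, so its means under $p$ and $q_A$ agree.

(b) The matrix $(M'-(1-w)M(p))/w$ is doubly stochastic. Birkhoff's theorem writes it as $M(r)$.

(c) Let $M_k\to M$, with fits $q_k$ and $q$. Choose $w_k\to0^+$ with $M_k\ge(1-w_k)M$. By (b) and concavity, $H(q_k)\ge(1-w_k)H(q)$. Every limit point of $(q_k)$ thus has tallies $M$ and entropy at least $H(q)$. By strict concavity it equals $q$.

(d) Differentiate (1). The normalizing term can be absorbed in $\Lambda$ because $\sum_j\phi_{1j}=1$. It follows that
$$\sum_y\frac{u(y)v(y)}{q(y)}=0\quad\text{whenever}\quad\sum_yv(y)\phi(y)=0, \tag{5}$$
which is the optimality condition. □

**Proof of Theorem 1.** **(a)** With free slots, the fit is the product of the slot marginals. Each marginal moves by at most $w$, so the product moves by at most $nw$.

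For a quota, code Y as 1 and differentiate the fit $q$ of $(1-w)p+wr$ in $w$. The derivative is $u=q\cdot(G-\mathbb E G)$ for some $G=\sum_ig_iy_i$. The derivative of $\mathbb E y_i$ is $\mathrm{Cov}(G,y_i)$, and it lies in $[-1,1]$.

Slicing $g$ at its values gives $G=\sum_j\Delta_jN_j$, with at most $n$ terms and all $\Delta_j>0$. Each $N_j$ is, for some $t>0$, either the Y-count on $\{i:g_i\ge t\}$ or minus the Y-count on $\{i:g_i\le-t\}$.

These variables have nonnegative covariances. To see this, let $U,V$ be Y-counts on disjoint sets. Since $q$ is a product law conditioned on the quota, $(U,V)$ has law proportional to $f_1(U)f_2(V)f_3(U+V)$. Here $f_1,f_2$ are laws of Bernoulli sums, and $f_3$ is a reflected distribution function of such a sum. All three are log-concave with interval support. By monotone likelihood ratios, $\mathbb E[V\mid U]$ is nonincreasing in $U$, and $\mathbb E[U+V\mid U]$ is nondecreasing. So disjoint counts have nonpositive covariance and nested counts have nonnegative covariance, which proves the claim.

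An integer variable $N$ with independent copy $N'$ satisfies $\mathbb E|N-\mathbb EN|\le\mathbb E|N-N'|\le2\mathrm{Var}N$. Therefore
$$\tfrac12\|u\|_1\le\sum_j\Delta_j\mathrm{Var}N_j\le\sum_j\mathrm{Cov}(G,N_j)\le n^2.$$
Integrate in $w$.

**(b), first term.** Let $q,q'$ be the two fits, with tallies $M,M'$. Put $\rho=nw$, so that $\sum_{ij}(M_{ij}-M'_{ij})_+\le\rho$. We may assume $\rho\le1/2$.

Go through the entries $(i,j)$, deleting mass from $q$ on rankings with $y(i)=j$ until that tally is at most $M'_{ij}$. At most $\rho$ is deleted in total. The remaining shortfall from $M'$ is nonnegative with equal row and column sums, so Birkhoff's theorem refills it. We obtain $\tilde q$ with tallies $M'$ and $\mathrm{TV}(q,\tilde q)\le\rho$. The same construction works with $q$ and $q'$ exchanged.

By coupling and Fano's inequality, distributions within total variation $\rho$ differ in entropy by at most $\eta:=\rho\ln(e\,n!/\rho)$. Hence $H(q')\le H(q)+\eta\le H(\tilde q)+2\eta$. Lemma A.1(a) and Pinsker's inequality give $\mathrm{TV}(\tilde q,q')\le\sqrt\eta$. So $\mathrm{TV}(q,q')\le\rho+\sqrt\eta\le2\sqrt\eta$.

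**(b), second term.** Let $u$ be the derivative of the fit in $w$, so $\dot M=M(r)-M(p)$. Consider the polyhedron of solutions to $\sum_yv(y)\phi(y)=\dot M$ in which each $v(y)$ is zero or has the sign of $u(y)$. A nonzero recession direction would contradict (5). So $u$ is a convex combination of vertices. Each vertex is supported on linearly independent permutation matrices.

Extend such a set to a basis of the span of all permutation matrices. Let $d\le n^2$ be its dimension, and keep $d$ coordinates that are independent on the span. Each restricted matrix is an integer vector of norm at most $\sqrt n$. By Cramer's rule and Hadamard's inequality, every $\phi(y)$ has coefficients of size at most $n^{d/2}$ in this basis. Thus $\|u\|_1\le d\,n^{d/2}\|r-p\|_1\le2n^{2+n^2/2}$. Integrate in $w$. □

## B Proofs for Sections 3 and 4.2

**Lemma B.1 (One Tower).** *For an integer $D\ge2$, put $L=2D+1$ and $n_0=1+L(D^2+1)$. There are distributions $q,q'$ on $S_{n_0}$ of the form (1), with nonnegative weights, such that*
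$$M(q')\ge(1-CD^24^{-D})M(q),\qquad \mathrm{TV}(q,q')\ge cD^{-9/2}2^{-D}.$$

**Proof.** **Step 1: the graph.** The slots are $o$ and $(t,x)$ for $0\le t\le D^2$ and $x\in\mathbb Z_L$. *Ring edges* join $(t,x)$ to $(t,x+1)$, and we call this direction forward. *Tree edges* join $(0,x)$ to $o$, and $(t,x)$ to $(t-1,\mu_tx)$ for $t\ge1$. Here $\mu_t=2$ if $D$ divides $t$, and $\mu_t=1$ otherwise.

The tree edges form a spanning tree. Since $L$ is odd, every slot other than $o$ has degree at most 4. The *faces* are the triangles at $o$, the squares between rings $t$ and $t-1$ when $\mu_t=1$, and the pentagons (3) when $\mu_t=2$.

**Step 2: the corpus.** Set $A_{ii}=1$. For neighbors $i,j$, set $A_{ij}=1/32$ if $i\ne o$, and $A_{oj}=1/(32L)$. All other entries are zero. Let $q=q_A$, and take all expectations under $q$.

The weight $A(\gamma)$ of a cycle $\gamma$, the product of its entries, is unchanged by reversal. So $q(y)=q(y^{-1})$. Deleting a cycle gives
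$$q(y\text{ contains }\gamma)=A(\gamma)\,q(y\text{ fixes every slot of }\gamma). \tag{6}$$
The off-diagonal row sums of $A$ are at most $1/8$. The cycles of length $\ell\ge2$ through any one slot therefore have total weight at most $8^{-\ell}$. Hence each slot moves with probability at most $1/56$, and
$$q(\text{some cycle is longer than }D)\le n_08^{-D}. \tag{7}$$
By (6), every cycle of the graph with length between 2 and 5 appears with probability at least $2^{-26}/L$. Every positive tally is also at least $2^{-26}/L$.

**Step 3: a direction of low variance.** Put $\psi_{ij}=\phi_{ij}-\phi_{ji}$. For a vector $g$ indexed by forward ring edges, define $G_g=\sum_eg_e\psi_e$. This statistic is additive over cycles and changes sign under inversion. In particular $\mathbb EG_g=0$.

Let $h$ equal $2^{\lfloor t/D\rfloor}$ on ring $t$, and consider a cycle of length at most $D$. If it visits $o$, it stays below ring $D$, and its contribution to $G_h$ has size at most $D$.

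If it avoids $o$, its range of rings contains at most one doubling. Project it along tree edges to its lowest ring. Tree steps collapse, and each ring step becomes one or two ring steps with the same total $h$-value. The result is a closed walk of at most $2D<L$ steps on an $L$-cycle. Such a walk has equally many forward and backward steps, so the cycle contributes zero.

Thus $|G_h|\le D$ outside the event (7), while $|G_h|\le n_02^D$ always. Also $\|h\|_2^2\ge L4^D$. The least eigenvalue $\lambda$ of the ring-edge matrix $(\mathbb E\psi_e\psi_{e'})$ therefore satisfies
$$\lambda\le\frac{D^2+n_0^32^{-D}}{L4^D}\le CD4^{-D}. \tag{8}$$
Fix a unit eigenvector $g$ for $\lambda$. Define
$$F:=G_g/\sqrt{n_0},\qquad q':=qe^F/\mathbb Ee^F.$$
Then $q'$ has the form (1). Since $\|g\|_1\le\sqrt{n_0}$, we have $|F|\le1$. Moreover $\mathbb EF=0$ and $\mathbb EF^2=\lambda/n_0$.

**Step 4: the tallies move little.** For a ring edge, $\mathbb E[G_g\psi_e]=\lambda g_e$. Deleting a tree edge from the tree splits the slots in two, and a permutation crosses this cut equally often in each direction. On the support of $q$, the variable $\psi$ of that tree edge is thus a signed sum of distinct ring variables $\psi_e$. Hence $|\mathbb E[G_g\psi_{ij}]|\le\lambda\|g\|_1$ for all $i,j$.

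Inversion symmetry gives $\mathbb E[F\phi_{ij}]=\frac12\mathbb E[F\psi_{ij}]$, which has size at most $\lambda/2$. From $1+F\le e^F\le1+F+F^2$ we obtain
$$\mathbb E[e^F\phi_{ij}]\ge M_{ij}(q)-\lambda/2,\qquad 1\le\mathbb Ee^F\le1+\lambda/n_0\le2.$$
So $M_{ij}(q')\ge M_{ij}(q)-\lambda$. By Step 2, $M(q')\ge(1-2^{26}L\lambda)M(q)$. With (8), this is the first claim.

**Step 5: the distribution moves more.** Let $s$ be the maximum of $|G_g|$ over faces, and let $a_t$ be the maximum of $|g_e|$ on ring $t$. The triangles give $a_0\le s$. The squares and pentagons give $a_t\le\mu_ta_{t-1}+s$. Consequently
$$a_t\le2^{\lfloor t/D\rfloor}s\sum_{j=0}^t2^{-\lfloor j/D\rfloor}\le2Ds\,2^{\lfloor t/D\rfloor}.$$
Using $L\le3D$, we get $1=\|g\|_2^2\le L\sum_ta_t^2\le16D^44^Ds^2$. Some oriented face $\gamma$ therefore has
$$F(\gamma)\ge\frac{2^{-D}}{4D^2\sqrt{n_0}}\ge cD^{-7/2}2^{-D}.$$

Let $E_+$ and $E_-$ be the disjoint events that $y$ contains $\gamma$ and its reverse. Under $q$ they have the same probability, at least $2^{-26}/L$. Reversing this one cycle shows that $q'(E_+)=e^{2F(\gamma)}q'(E_-)$. Also $q'(E_-)\ge q(E_-)/(2e)$. Hence
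$$2\,\mathrm{TV}(q,q')\ge q'(E_+)-q'(E_-)\ge F(\gamma)\,q(E_-)/e\ge cD^{-9/2}2^{-D}.\qquad\square$$

The next estimate is standard. We include a proof for completeness.

**Lemma B.2 (Copies).** *If $\mathrm{TV}(q,q')=\delta>0$, then $\mathrm{TV}(q^{\otimes J},q'^{\otimes J})\ge\min\{1,\delta\sqrt J\}/16$.*

**Proof.** Take $E$ with $q'(E)-q(E)=\delta$. Put $\bar e=(q(E)+q'(E))/2$, $v=J^{-1/2}$ and $b=\min\{\delta,v\}/2$. From each copy, draw a sign with conditional mean $(2b/\delta)(\mathbb I_E-\bar e)$. Its mean is $b$ under $q'$ and $-b$ under $q$. Let $S$ be the sum of the signs.

Under $q'^{\otimes J}$, we have $\mathbb Ee^{ivS}=(\cos v+ib\sin v)^J$. Its modulus is at least $(1-v^2/2)^J\ge1/2$. Its argument $J\arctan(b\tan v)$ lies in $[b\sqrt J/2,1]$. So $\sin(vS)$ has mean at least $b\sqrt J/8$, and it has the opposite mean under $q^{\otimes J}$. Since $|\sin|\le1$, the total variation is at least $b\sqrt J/8$. □

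**Proof of Theorem 2.** **(a)** Let $C_0\ge4$ be a valid constant in the first claim of Lemma B.1. Choose the least $D\ge2$ with $C_0D^24^{-D}\le w$. Then $3\le D\le C\ln(1/w)$, and minimality gives $2^{-D}\ge c\sqrt w/D$. The hypothesis on $n$ ensures $n\ge n_0$.

Place $J=\lfloor n/n_0\rfloor\ge cn/D^3$ independent towers on disjoint slots, and fix the leftover slots. Let $Q,Q'$ be the resulting laws built from $q,q'$. Both have the form (1), and $M(Q')\ge(1-w)M(Q)$. By Lemma A.1(a,b), $\Pi(Q)=Q$ and $\Pi((1-w)Q+wr)=Q'$ for some $r$. Lemmas B.1 and B.2 give
$$\mathrm{TV}(Q,Q')\ge c\min\{1,\sqrt J\,D^{-9/2}2^{-D}\}\ge c\min\{1,\sqrt{nw}/D^7\}.$$
Finally, mix $Q$ with a vanishing share of the uniform law. By Lemma A.1(c), these full-support corpora approach the same displacement.

**(b)** Take $n=\lceil C\ln^3(1/w)\rceil$ and $\varepsilon=2nw$, which bounds the change in tallies. The proposed inequality would give $\omega_n(w)\le w^\alpha\,\mathrm{polylog}(1/w)$. This contradicts (4) as $w\to0$. □

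**Proof of Corollary 4.** Put $\kappa=\min\{\tau,1-\tau\}/2$. By (4), $O_\tau(\ln^{14}(1/w))$ slots suffice for full-support fits $q,q'$ and an event $E$ with $q'(E)-q(E)\ge4\sqrt w/\kappa$.

Choose $k=O(\ln(1/w))$ with $k!\ge w^{-1/2}$. Append an independent uniform ranking of $k$ new items on $k$ new slots to both authors. By Lemma A.1(a), each fit acquires the same uniform factor.

Let $\bar e=(q(E)+q'(E))/2$. For each original ranking, assign a fraction $\tau+\kappa(\mathbb I_E-\bar e)$ of its completions to $b_2$, with rounding error at most $\sqrt w/2$. Split the rest between $a$ and $b_1$, giving each at least one. Assign all other rankings to $a$. The two decoy shares are then at most $\tau-\frac32\sqrt w$ and at least $\tau+\frac32\sqrt w$. Lemma A.1(c) lets us restore full support within the remaining slack. □

## C Proof for Section 4.1

The upper bound in Theorem 3 is part of (2). For the lower bound we build a three-colored graph, fold it onto few slots, and choose a corpus. The *flow* of a walk records its net traversals of each edge.

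**Step 1: one block.** Take two rings indexed by $\mathbb Z_3$, joined by the three pentagons (3). Call their six vertices *corners*. Subdivide each of the nine edges with a *midpoint*. For each pentagon, add a *center* adjacent to its ten boundary nodes. For each upper-ring midpoint, add a *twin* adjacent to that midpoint and its two corners.

The block has 21 nodes. It is properly colored by three classes: corners, midpoints, and centers together with twins. Its *input* is the subdivided lower ring. Its *output* is the upper ring routed through the twins. These are disjoint induced hexagons, which we orient forward.

The flow around each subdivided pentagon is a sum of ten triangle flows. Rerouting through a twin adds two triangle flows. Summing the three pentagons therefore gives
$$\text{output}\equiv2\cdot\text{input}\pmod{\text{triangle flows}}. \tag{9}$$

We also define an antisymmetric edge function $h$. It is 1 on forward lower-ring half-edges, 2 on forward upper-ring half-edges, and 0 on the half-edges between rings. It sums to zero around each pentagon. So it is a difference of potentials on that pentagon's boundary, and we extend it by giving the center potential zero. Each twin copies the values between its midpoint and the corners, and the edge from twin to midpoint gets 0. Now $h$ sums to zero around every triangle of the block.

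**Step 2: a long lattice path.** Write $[x,y,\epsilon]$ for the integer triple $(x,y,\epsilon-x-y)$, where $\epsilon\in\{0,1\}$. Fix $s\ge1$, and traverse rows $y=0,\dots,s-1$ as follows:

- In even rows, visit $[0,y,1],[0,y,0],[1,y,1],\dots,[s,y,0]$.
- In odd rows, visit $[s,y,1],[s-1,y,0],[s-1,y,1],\dots,[0,y,0]$.

This lists distinct triples $P_1,\dots,P_D$ with $D\ge2s^2$. Their coordinates lie in $[-2s,s]$, and their coordinate sums alternate between 1 and 0. Consecutive triples $P_k,P_{k+1}$ differ by $\pm1$ in one coordinate $\kappa_k\in\{1,2,3\}$. We have $\kappa_k\ne\kappa_{k-1}$, since otherwise $P_{k+1}=P_{k-1}$. Choose $\kappa_0$ and $\kappa_D$ to keep this property.

**Step 3: stacking.** In block $k$, give the centers and twins color $\kappa_{k-1}$, the midpoints color $\kappa_k$, and the corners the third color. The output of block $k$ and the input of block $k+1$ both alternate between the two colors other than $\kappa_k$. Glue them, preserving color and orientation. Add to block 1 an apex of color $\kappa_0$, adjacent to its six input nodes. Call the resulting graph $X$.

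The shared hexagons are induced and separate the blocks, so every triangle of $X$ lies in one block. Scale $h$ by $2^{k-1}$ on block $k$, and set it to zero on the apex edges. The scalings agree on shared hexagons. Let $\Gamma$ be the last output. The first input is a sum of apex triangles, so (9) and the definition of $h$ give
$$\Gamma\in\mathrm{span}(\text{triangle flows}),\qquad h(\Gamma)=6\cdot2^D,\qquad |h(\text{triangle})|\le1. \tag{10}$$

**Step 4: folding.** Give a node $v$ of color $j$ in block $k$ the *height* $\hat v=P_k(j)$. This is consistent on shared hexagons. Let $k(v)$ be the first block containing $v$. Label $v$ by its color, its height, its position among the at most 22 nodes of block $k(v)$, and $P_{k(v)}\bmod4$. Identify nodes with equal labels. The folded graph $\bar X$ has $O(s)$ nodes.

*Claim.* If $v$ in block $k$ and $v'$ in block $k'$ have equal labels and $\|P_k-P_{k'}\|_\infty\le1$, then $v=v'$.

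Indeed, $k(v)\in\{k-1,k\}$, and likewise for $v'$. So $P_{k(v)}$ and $P_{k(v')}$ are within distance 3 and congruent modulo 4. They are therefore equal, and the position in the block determines the node.

Suppose two edges have the same image. Their blocks' triples agree in two coordinates, and so differ by at most 1 in the third. By the claim, the edges coincide. Thus $h$ descends to $\bar X$.

Call a triangle of $\bar X$ *good* if its heights sum to 0 or 1. Images of triangles of $X$ are good. Conversely, take a good triangle with height triple $P$. Its edge that omits color $j$ comes from a block whose triple differs from $P$ only in coordinate $j$, and by at most 1. These three block triples are pairwise within distance 1. By the claim, the three edges form a triangle in $X$. So the good triangles are exactly the images of triangles of $X$.

**Step 5: the corpus.** For large $n$, choose $s=\Omega(n)$ so that $\bar X$ has at most $n$ nodes, and pad it with isolated nodes. These are the slots. Direct the edges by color as $1\to2\to3\to1$. Every triangle becomes a directed 3-cycle, which we regard as a ranking that fixes all other slots.

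Define energies by $E_{ii}=0$,
$$E_{ij}=W+\hat\imath^{\,2}-\hat\imath+2\hat\imath\hat\jmath\quad\text{on arcs},$$
and $E_{ij}=4W$ elsewhere. Take $W>0$ large enough that every arc has energy at least $2W/3$.

A triangle with height sum $S$ has energy $3W+S(S-1)$. This is $3W$ if the triangle is good, and larger otherwise. Any other non-identity ranking uses a non-arc or at least six arcs, so its energy is at least $4W$.

Let $q_T(y)\propto\exp(-T\sum_iE_{i,y(i)})$ for $T>0$. This corpus has full support and is its own fit. All good triangles share one probability $\pi_T\le q_T(\mathrm{id})$. Every other non-identity ranking satisfies $q_T(y)/\pi_T\to0$ as $T\to\infty$.

**Step 6: the niche.** Record the flow of $\Gamma$ as a matrix $\dot M$ supported on arcs. The hexagon has only two colors, so its arcs all point from one triple of slots to another. The flow is $+1$ on one matching between these triples and $-1$ on another. Complete both matchings with the same bijection between the remaining rows and columns. This gives rankings $y_+,y_-$ with
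$$\dot M=\phi(y_+)-\phi(y_-).$$

By (10), we can also write $\dot M=\sum_t b_t(\phi(t)-\phi(\mathrm{id}))$ over good triangles $t$, with coefficients independent of $T$. The off-diagonal entries agree by (10), and the diagonal entries agree because all row sums vanish.

Let $u_T$ be the derivative of the fit at $q_T$ in direction $\dot M$. Comparing it with this representation in Lemma A.1(d) gives
$$\sum_y\frac{u_T(y)^2}{q_T(y)}\le\frac{K}{\pi_T},$$
where $K$ does not depend on $T$. So $u_T(y)\to0$ for every $y$ other than the identity and the good triangles.

Regard $h$ as a matrix on arcs, with zeros elsewhere. By (10),
$$6\cdot2^D=\langle h,\dot M\rangle=\sum_yu_T(y)\langle h,\phi(y)\rangle\le\|u_T\|_1+o(1).$$
Fix $T$ with $\|u_T\|_1>4\cdot2^D$. By linearity, $u_T=u_+-u_-$, where $u_\pm$ is the derivative at $w=0$ of $\Pi((1-w)q_T+w\delta_{y_\pm})$. One of these two single-ranking niches has $\frac12\|u_\pm\|_1>2^D$. Hence $\mathrm{Lev}_n\ge2^D\ge2^{cn^2}$. □
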